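\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{An Elementary Proof of Consistent Mode Estimation by Approximate Quick Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mode Estimation by Approximate Quick Shift}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the roots of Quick Shift, run with a
fixed search radius on a $(1\pm\epsilon)$-approximate kernel density estimate of
bandwidth $h$, lie within squared Hausdorff distance
$O(h^2+\sqrt{\log n/(nh^d)}+\epsilon)$ of the modes. This sharpens the bounds of
Hashemian and of Jiang. The proof needs no uniform convergence theorem, no VC
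theory and no regularity of level sets.

\keywords{Density Based Clustering \and Quick Shift \and Mode Estimation \and
Approximate Kernel Density Estimation}
\end{abstract}

\section{Introduction}

Quick Shift~\cite{VS} clusters a sample by linking each point to a point within
distance $\tau$ at which the kernel density estimate (KDE) is higher. The roots
$\hat M$ of the resulting forest estimate the set $M$ of modes of the density.
For the exact KDE and a small fixed $\tau$, Jiang~\cite{JiangQS} showed that with
probability at least $1-1/n$,
\begin{equation}\label{eq:jiang}
d_H(M,\hat M)^2\le C\Bigl((\log n)^{4/\rho}h^2+\sqrt{\tfrac{\log n}{nh^d}}\Bigr),
\end{equation}
where the kernel decays like $\exp(-\|u\|^\rho)$. Hashemian~\cite{Hash}
approximates the KDE by Locality-Sensitive Hashing (LSH). The main theorem of
that paper (Theorem~2 there) states that, with the same probability,
\begin{equation}\label{eq:printed}
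d_H(M,\hat M)^2\le C\Bigl(\frac{(\log n)^4}{h^2}+\sqrt{\tfrac{\log n}{nh^d}}\Bigr).
\end{equation}
Since $h\to0$, the right side of~\eqref{eq:printed} diverges, and the statement as
printed follows from compactness of the support. The substantive claim is a rate
like~\eqref{eq:jiang}, and we prove such a rate, with $h^2$ as the first term. It
needs two conventions that are implicit in the analysis of~\cite{Hash}: the
search radius is fixed, and $M$ accounts for all the local maxima.
Section~\ref{sec:examples} shows that consistency can fail without either.

The argument of~\cite{Hash} starts from a sup-norm bound for the KDE. It reaches
the first term $h^\alpha$, where $\alpha\le1$ is a H\"older exponent, and asserts
without proof that there are no spurious roots. Jiang's proof, the closest to
ours, imports three results: a sup-norm bound~\cite[Theorem~2]{JiangKDE}, a
localization lemma obtained by modifying the proof
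of~\cite[Theorem~3]{JiangKDE}, and a VC bound on empirical
masses~\cite[Lemma~7]{CD}. It also makes two assumptions on level sets. There are
related guarantees for density peak clustering~\cite{VW,ZC}. The recent one of
Zhang and Chen~\cite{ZC} concerns a gradient-guided variant on $C^3$ Morse
densities, where faster rates are possible, and takes sup-norm consistency as a
hypothesis.

We dispense with all three imports. The algorithm reads the KDE at only $n$
points, so a scalar tail bound replaces uniform convergence. The quadratic bounds
at a mode extend to all of $\R^d$, so one expectation transfers them to the
smoothed density. By compactness, a fixed finite number of sets supplies an
uphill neighbor to every point far from the modes. Beyond calculus, the proof
uses only Markov's inequality and the continuity of translation in $L^1$.

The plan of excluding distant roots and then studying the best sample near each
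mode is Jiang's~\cite{JiangQS}. Maximizing the KDE over the sample goes back to
Abraham et al.~\cite{ABC}, and the comparison with a sample next to the mode
appears in Dasgupta and Kpotufe~\cite{DK}. Bernstein's inequality with a union
bound over the sample is a standard device; see, e.g.,~\cite{BMT}. Arias-Castro
et al.~\cite{AQZ} estimate a single global mode in a similar spirit, integrating
the local bounds on the density over histogram bins.

\section{Preliminaries}

The sample $X=\{x_1,\dots,x_n\}$, $n\ge2$, is i.i.d.\ from a distribution $F$ on
$\R^d$ with density $f$. The support $\cX$ of $F$ is compact, and $f=0$ outside
it. Balls $B(x,r)$ are closed. By the definition of the support, $F(B(x,r))>0$
for all $x\in\cX$ and $r>0$. We write $d_H$ for the Hausdorff distance.

\subsection{Near Neighbor Search}

\begin{definition}[Neighbor Lists]
Let $\tau>0$ and $c\ge1$. Sets $N(x)$, $x\in X$, are \emph{$(c,\tau)$-neighbor
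lists} if $X\cap B(x,\tau)\subseteq N(x)\subseteq X\cap B(x,c\tau)$.
\end{definition}

The analyses in~\cite{Hash,JiangQS} take $c=1$. We allow $c>1$ so that an
approximate search may report extra points.

\subsection{Kernel Density Estimation}

Let $K$ be an even probability density on $\R^d$, and let $U$ be a random vector
with density $K$. For $h>0$, the KDE and its mean are
\[
\hat f_h(x)=\frac1{nh^d}\sum_{j=1}^nK\Bigl(\frac{x-x_j}{h}\Bigr),
\qquad f_h(x)=\E f(x+hU).
\]
Continuity of translation in $L^1$ and dominated convergence give
\begin{equation}\label{eq:L1}
\|f_h-f\|_1\le\E\,\|f(\cdot+hU)-f\|_1\to0\qquad\text{as }h\to0.
\end{equation}

\begin{definition}[Approximate KDE]
For $0\le\epsilon\le1$, a function $\tilde f:X\to\R$ is
\emph{$\epsilon$-accurate} if $|\tilde f(x)-\hat f_h(x)|\le\epsilon\hat f_h(x)$
for all $x\in X$.
\end{definition}

\section{Algorithm}

Algorithm~\ref{alg} is the procedure of~\cite{Hash} with search radius $\tau$. The
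pseudocode there sets this radius to $h$, while the analysis uses a radius
$\tau<r_M/2$ as in~\cite{JiangQS}, with $r_M$ as in Assumption~\ref{as:modes}
below. We follow the analysis. Example~\ref{ex:radius} treats $\tau=h$.

\begin{algorithm}
\caption{Approximate Quick Shift}\label{alg}
\textbf{Input:} Sample $X$, values $\tilde f$, $(c,\tau)$-neighbor lists $N$\\
\textbf{Output:} Directed forest $G$ on $X$ and its set of roots $\hat M$
\begin{algorithmic}[1]
\For{each $x\in X$}
  \State Let $z$ maximize $\tilde f$ over $N(x)$
  \State If $\tilde f(z)>\tilde f(x)$, put the edge $x\to z$ in $G$
\EndFor
\State \textbf{Return} $G$ and the set $\hat M$ of points with no outgoing edge
\end{algorithmic}
\end{algorithm}

Thus $x$ is a root exactly when it maximizes $\tilde f$ over $N(x)$. In particular
$\hat M\neq\emptyset$. Linking to the nearest higher neighbor instead, as
in~\cite{VS,JiangQS}, gives the same roots.

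\section{Theoretical Analysis}

The next three assumptions are implied by their counterparts in~\cite{Hash},
which ask for a H\"older density and a radially non-increasing kernel with
stretched exponential tails.

\begin{assumption}[Density]\label{as:density}
The restriction of $f$ to $\cX$ is continuous. We put $L=\max f$.
\end{assumption}

\begin{assumption}[Kernel]\label{as:kernel}
The kernel $K$ is an even probability density bounded by a constant $\kappa$, and
$\sigma^2=\E\|U\|^2$ is finite.
\end{assumption}

\begin{assumption}[Oracle]\label{as:oracle}
Given $X$, $h\ge(\log n/n)^{1/d}$ and a prescribed $\epsilon\in(0,1]$, an oracle
returns values $\tilde f$ that are $\epsilon$-accurate with probability at least
$1-1/n$.
\end{assumption}

Throughout, we write
\[
s=\sqrt{\frac{\log n}{nh^d}},\qquad \eta=L\epsilon+2(\kappa L+7)s .
\]

\begin{lemma}[Error at the Sample Points]\label{lem:noise}
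Let Assumptions~\ref{as:density} and~\ref{as:kernel} hold, and let
$\kappa s\le1$. With probability at least $1-n^{-3}$, every $\epsilon$-accurate
$\tilde f$ satisfies $|\tilde f-f_h|\le\eta$ on $X$.
\end{lemma}

\begin{proof}
This is Bernstein's argument. Condition on $x_i$ and let
$Z_j=K((x_i-x_j)/h)-h^df_h(x_i)$. Both terms lie in $[0,\kappa]$, so
$|sZ_j|\le1$. For $j\ne i$ the $Z_j$ are independent and centered, with
$\E Z_j^2\le\kappa Lh^d$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\E\exp\Bigl(\pm s\sum_{j\ne i}Z_j\Bigr)\le\exp(\kappa L\,s^2nh^d)=n^{\kappa L}.
\]
By Markov's inequality, $|s\sum_{j\ne i}Z_j|\le(\kappa L+5)\log n$ except with
probability $2n^{-5}$. Add $|sZ_i|\le1\le2\log n$ and divide by
$snh^d=(\log n)/s$ to get $|\hat f_h(x_i)-f_h(x_i)|\le(\kappa L+7)s$. This holds
for all $i$ except with probability $2n^{-4}\le n^{-3}$. In that case also
$|\tilde f-\hat f_h|\le\epsilon\hat f_h\le L\epsilon+(\kappa L+7)s$ on $X$.\qed
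\end{proof}

\subsection{Mode Estimation}

\begin{assumption}[Modes]\label{as:modes}
The set $M\subset\cX$ is finite, and there are $r_M,\check C,\hat C>0$ such that:
\begin{enumerate}
\item[(i)] $\check C\|y-m\|^2\le f(m)-f(y)\le\hat C\|y-m\|^2$ for all $m\in M$ and
$y\in B(m,r_M)$;
\item[(ii)] for each $p\in\cX\setminus M$ there is $y$ with $\|y-p\|<\tau$ and
$f(y)>f(p)$.
\end{enumerate}
\end{assumption}

Part~(i) is Assumption~4 of~\cite{Hash}. It gives
$0<\check Cr_M^2\le f(m)\le L$. Part~(ii) holds for every $\tau$ when $M$ contains
all local maximizers of $f$ in $\cX$, strict or not, which is how we read the set
of local modes in~\cite{Hash}. Jiang's proof uses its level set assumptions to
obtain a uniform version of~(ii). By~(ii), the global maximizers lie in $M$, so
$M\ne\emptyset$.

We first show that smoothing preserves~(i) up to $O(h^2)$.

\begin{lemma}[Smoothing Near a Mode]\label{lem:bias}
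Let Assumptions~\ref{as:density}, \ref{as:kernel} and~\ref{as:modes}(i) hold. Let
$0<R<r_M$ and $A=\max\{\hat C,\,2L/(r_M-R)^2\}$. For all $m\in M$, $x\in B(m,R)$
and $h>0$,
\[
\check C\|x-m\|^2-A\sigma^2h^2\;\le\;f(m)-f_h(x)\;\le\;A\|x-m\|^2+A\sigma^2h^2 .
\]
\end{lemma}

\begin{proof}
We claim that for every $y\in\R^d$,
\[
\check C\|y-m\|^2-A\|y-x\|^2\;\le\;f(m)-f(y)\;\le\;A\|y-m\|^2 .
\]
Let $t=\|y-m\|/r_M$. For $t\le1$ the claim follows from~(i). For $t>1$ the middle
term lies in $[-L,L]$ and the right side exceeds $L$. Also
$\|y-x\|\ge t(r_M-R)$, so the left side is at most $Lt^2-2Lt^2\le-L$. This proves
the claim. Now put $y=x+hU$ and take expectations, using
$\E\|y-x\|^2=\sigma^2h^2$ and, as $K$ is even,
$\E\|y-m\|^2=\|x-m\|^2+\sigma^2h^2$.\qed
\end{proof}

\begin{theorem}[Mode Estimation]\label{thm:mode}
Let Assumptions~\ref{as:density}, \ref{as:kernel} and~\ref{as:modes} hold, and let
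$c\tau<r_M$. There are $C,\Delta_0>0$, depending only on $f,K,\tau,c$, such that
for all $n\ge2$, $h>0$ and $\epsilon\in[0,1]$ the following holds with probability
at least $1-n^{-2}$. For every $\epsilon$-accurate $\tilde f$ and all
$(c,\tau)$-neighbor lists,
\[
d_H(M,\hat M)^2\le C\Delta,\qquad\text{where }
\Delta=h^2+\sqrt{\frac{\log n}{nh^d}}+\epsilon .
\]
If moreover $\Delta\le\Delta_0$ and $\tilde f$ has no ties, then $|\hat M|=|M|$.
\end{theorem}

\begin{proof}
We always have $d_H(M,\hat M)\le\operatorname{diam}\cX$. After enlarging $C$ we
may therefore assume that $\Delta\le\Delta_0$, so that $h$, $s$ and $\eta$ are
smaller than any constants we need.

\smallskip\noindent\emph{Step 1: Finitely many target sets.}
Let $Y=\{p\in\cX:\operatorname{dist}(p,M)\ge\tau/2\}$, a compact set. For $p\in Y$
take $y$ as in~(ii) and put $\gamma=(f(y)-f(p))/5$. Since $f$ is continuous on
$\cX$ and zero elsewhere, there is $r>0$ with $\|y-p\|+2r\le\tau$ and
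\[
f\le f(p)+\gamma\ \text{ on }B(p,2r),\qquad
f\ge f(y)-\gamma\ \text{ on }\cX\cap B(y,r).
\]
Fix finitely many points $p$ whose balls $B(p,r)$ cover $Y$. Each has its own
$y,\gamma,r$, and none of these depends on $n$, $h$ or $\epsilon$. For these $p$,
and for $m\in M$, define
\[
T_p=\{z\in B(y,r):f_h(z)\ge f(y)-2\gamma\},\qquad T_m=B(m,h).
\]
At a point of $\cX\cap B(y,r)$ outside $T_p$ we have $f-f_h>\gamma$. By Markov's
inequality and~\eqref{eq:L1}, for small $h$,
\[
F(T_p)\ge F(B(y,r))-L\|f_h-f\|_1/\gamma\ge\tfrac12F(B(y,r))>0 .
\]
For small $h$ we also have $f\ge f(m)/2$ on $T_m$. So there are a fixed number $J$
of target sets, each of mass at least $bh^d$ for a constant $b>0$. The probability
that one of them contains no sample is at most $Je^{-bnh^d}=Jn^{-b/s^2}$, which is
at most $n^{-3}$ for small $s$. Hence, with probability at least
$1-2n^{-3}\ge1-n^{-2}$, each target set contains a sample, $z_p\in T_p$ or
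$z_m\in T_m$, and the conclusion of Lemma~\ref{lem:noise} holds. We work on this
event.

\smallskip\noindent\emph{Step 2: No root lies in $Y$.}
A sample $x\in Y$ lies in one of the balls $B(p,r)$, and then $\|x-z_p\|\le\tau$.
For small $h$,
\[
f_h(x)\le f(p)+\gamma+L\Pr(h\|U\|>r)\le f(p)+2\gamma\le f_h(z_p)-\gamma .
\]
Once $2\eta<\gamma$, this gives $\tilde f(x)<\tilde f(z_p)$, so $x$ is not a root.

\smallskip\noindent\emph{Step 3: Roots and modes are close.}
Put $R=(c\tau+r_M)/2$ and assume $h\le\tau/2$. Suppose that a sample $x\in B(m,R)$
has $\tilde f(x)\ge\tilde f(z_m)$. By the two lemmas,
\begin{align*}
\check C\|x-m\|^2-A\sigma^2h^2&\le f(m)-f_h(x)\\
&\le f(m)-f_h(z_m)+2\eta\le A(1+\sigma^2)h^2+2\eta .
\end{align*}
So there is a constant $C_1$, independent of $\Delta_0$, such that
\begin{equation}\label{eq:key}
x\in X\cap B(m,R),\quad\tilde f(x)\ge\tilde f(z_m)
\quad\Longrightarrow\quad\|x-m\|^2\le C_1\Delta .
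\end{equation}
Take $\Delta_0$ so small that $\sqrt{C_1\Delta_0}\le\min\{\tau/2,\,R-c\tau\}$.

If $x$ is a root, then by Step~2 it is within $\tau/2$ of some $m\in M$. Hence
$z_m\in N(x)$, and~\eqref{eq:key} applies to $x$. Conversely, given $m\in M$, let
$x$ maximize $\tilde f$ over $X\cap B(m,R)$. Then~\eqref{eq:key} applies to $x$,
so $N(x)\subseteq B(x,c\tau)\subseteq B(m,R)$ and $x$ is a root. Together these
give $d_H(M,\hat M)^2\le C_1\Delta$.

Finally, by~(i) distinct modes are more than $r_M>\tau$ apart, so the balls
$B(m,\tau/2)$ are disjoint. They cover $\hat M$ and each contains a root. Two
roots in the same ball lie in each other's lists, so they are tied.\qed
\end{proof}

\begin{corollary}\label{cor}
Suppose that $h\to0$ and $\log n/(nh^d)\to0$.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:density}--\ref{as:modes} hold, let $c\tau<r_M$,
and call the oracle with $\epsilon\le h^2+s$. For all large $n$,
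\[
d_H(M,\hat M)^2\le C\Bigl(h^2+\sqrt{\tfrac{\log n}{nh^d}}\Bigr)
\]
with probability at least $1-n^{-1}-n^{-2}$. The probability is at least $1-1/n$
if $\tilde f$ is the exact KDE, or the pointwise median of three independent runs
of the oracle.
\item[(b)] (Theorem~2 of~\cite{Hash} as printed.) For any nonempty
$M\subseteq\cX$, any $\tilde f$ and any search radius, \eqref{eq:printed} holds
with probability one.
\end{enumerate}
\end{corollary}

\begin{proof}
For~(a), add the failure probability of the oracle to that of
Theorem~\ref{thm:mode}. The median is $\epsilon$-accurate unless two runs fail,
which has probability at most $3n^{-2}$, and $4n^{-2}\le1/n$ for $n\ge4$. For~(b),
we have $d_H(M,\hat M)\le\operatorname{diam}\cX$, while
$\inf_{n\ge2}(\log n)^4/h^2>0$.\qed
\end{proof}

For large $n$ the bound in~(a) implies~\eqref{eq:jiang}, \eqref{eq:printed} and the
intermediate bound of~\cite{Hash} with first term $h^\alpha$. Taking
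$h=(\log n/n)^{1/(d+4)}$ gives $d_H(M,\hat M)=O((\log n/n)^{1/(d+4)})$. Up to the
logarithm, this is the minimax rate under quadratic decay~\cite[Theorem~2]{AQZ}.

\subsection{Assignment of Points to Modes}

Lemma~\ref{lem:noise} also suffices for the separation
theorem~\cite[Theorem~3]{Hash}. The path argument is Jiang's~\cite{JiangQS}.

\begin{definition}[$(r,\delta)$-separation,~\cite{DK,JiangQS}]
Points $x,x'$ are \emph{$(r,\delta)$-separated} if some set $S$ meets every path
in $\R^d$ between them and
\[
\sup_{S+B(0,r)}f<\inf_{B(x,r)\cup B(x',r)}f-\delta .
\]
\end{definition}

\begin{theorem}
Under the hypotheses and on the event of Lemma~\ref{lem:noise}, let $\tilde f$ be
$\epsilon$-accurate, $r\ge c\tau$ and $\delta\ge2\eta+5L\sigma^2h^2/r^2$. Then no
directed path of $G$ joins two $(r,\delta)$-separated samples. In particular, no
sample is $(r,\delta)$-separated from the root of its tree.
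\end{theorem}

\begin{proof}
A directed path from $x$ to $x'$, drawn with straight edges, meets $S$. One of its
vertices $y$ is then within $r/2$ of a point of $S$, so
$B(y,r/2)\subseteq S+B(0,r)$. Since $\Pr(h\|U\|>t)\le\sigma^2h^2/t^2$,
\[
f_h(y)\le\sup_{S+B(0,r)}f+\frac{4L\sigma^2h^2}{r^2},\qquad
f_h(x)\ge\inf_{B(x,r)}f-\frac{L\sigma^2h^2}{r^2}.
\]
Hence $f_h(x)-f_h(y)>2\eta$ and $\tilde f(x)>\tilde f(y)$. But $\tilde f$
increases along the edges of $G$.\qed
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples justify the conventions named in the introduction. The
third shows what is gained by avoiding uniform convergence. In all three, $d=1$.

\begin{example}[The radius cannot be $h$]\label{ex:radius}
Let $f(x)\propto(1-x^2)^5$ on $[-1,1]$, so that $M=\{0\}$, and take
$\tau=h=n^{-1/5}$. As $t\to0$, $F([1-t,1])\sim at^6$ for some $a>0$. The distances
from $1$ to the two largest samples, multiplied by $(an)^{1/6}$, therefore
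converge jointly in law to $(E_1^{1/6},(E_1+E_2)^{1/6})$, where $E_1,E_2$ are
independent standard exponential variables. Since $ch=o(n^{-1/6})$, with
probability tending to one the largest sample has no other sample within $ch$,
and so is a root. Thus $d_H(M,\hat M)\to1$ in probability.
\end{example}

\begin{example}[Part (ii) cannot be dropped]
Let $f(x)=\frac38(1-x^2)_++\frac12(1-|x-10|)_+$ and $c\tau<1$. Only the peak at $0$
satisfies Assumption~\ref{as:modes}(i). With probability $1-2^{-n}$ there is a
sample in $[9,11]$, and the one with the largest $\tilde f$ is a root. Then
$d_H(\{0\},\hat M)\ge9$.
\end{example}

\begin{example}[Uniform convergence can fail]
Let $f(x)\propto2-x^2$ on $\cX=[-1,1]$. This density is Lipschitz on $\cX$, but
$f_h(1)\to f(1)/2$, so the sup-norm bound used in~\cite{Hash} fails.
Theorem~\ref{thm:mode} still applies, with $r_M=1$.
\end{example}

\section{Conclusion}

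Mode estimation by Quick Shift rests on a scalar tail bound, a pair of quadratic
inequalities and a finite cover. The same argument handles exact and approximate
density values, needs only a continuous density and a bounded even kernel with a
second moment, and removes the logarithm from the bias term.

Our results are statistical, and we make no claim about running time. The fast
hashing guarantee quoted in~\cite{Hash} assumes
$\epsilon\ge1/\operatorname{polylog}n$. If $\epsilon\to0$ within that range,
Theorem~\ref{thm:mode} gives consistency, but it gives a polynomial rate only for
polynomially small $\epsilon$.

\begin{thebibliography}{99}

\bibitem{ABC}
Abraham, C., Biau, G., Cadre, B.: Simple estimation of the mode of a multivariate
density. Canadian Journal of Statistics \textbf{31}(1), 23--34 (2003)

\bibitem{AQZ}
Arias-Castro, E., Qiao, W., Zheng, L.: Estimation of the global mode of a density:
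minimaxity, adaptation, and computational complexity. arXiv:2104.07870 (2021)

\bibitem{BMT}
Bobrowski, O., Mukherjee, S., Taylor, J.E.: Topological consistency via kernel
estimation. arXiv:1407.5272 (2014)

\bibitem{CD}
Chaudhuri, K., Dasgupta, S.: Rates of convergence for the cluster tree. In:
Advances in Neural Information Processing Systems 23 (2010)

\bibitem{DK}
Dasgupta, S., Kpotufe, S.: Optimal rates for $k$-NN density and mode estimation.
In: Advances in Neural Information Processing Systems 27, pp. 2555--2563 (2014)

\bibitem{Hash}
Hashemian, S.: Almost linear time consistent mode estimation and Quick Shift
clustering. arXiv:2503.07995 (2025)

\bibitem{JiangQS}
Jiang, H.: On the consistency of Quick Shift. In: Advances in Neural Information
Processing Systems 30 (2017). arXiv:1710.10646

\bibitem{JiangKDE}
Jiang, H.: Uniform convergence rates for kernel density estimation. In:
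International Conference on Machine Learning, PMLR 70, pp. 1694--1703 (2017)

\bibitem{VS}
Vedaldi, A., Soatto, S.: Quick shift and kernel methods for mode seeking. In:
European Conference on Computer Vision, pp. 705--718 (2008)

\bibitem{VW}
Verdinelli, I., Wasserman, L.: Analysis of a mode clustering diagram.
arXiv:1805.04187 (2018)

\bibitem{ZC}
Zhang, Y., Chen, Y.-C.: Gradient-guided density peak clustering.
arXiv:2610.01050 (2026)

\end{thebibliography}

\end{document}
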